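# An uncertainty principle for dating a change in the fluctuations of a Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of a Gaussian process switches from $f_0$ to $f_1$ at an unknown instant, and only a set of frequencies is observed, possibly in noise. We determine how accurately the instant can be estimated. Let $\gamma$ be the inverse Fourier transform of $|\log (f_1/f_0)|$ over the observed frequencies, and let $h_*$ solve $\int_0^h\int_0^h\gamma(t-s)^2\,ds\,dt=1$. Every switch between two filtered white noises can be dated with an error of order $h_*$. For every pair of spectra there is a switch for which no estimator does better. The constants are absolute, and the spectra and the set of frequencies are arbitrary. In particular, the error can be smaller than the reciprocal of the bandwidth, by a factor equal to the logarithm of the power ratio. For the onset of a signal we also obtain the exact minimax estimator and a universal limit law for large changes. Finally, we find the optimal accuracy for a piecewise fractional Brownian motion seen in a band, for changes of every size.

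*Keywords:* Detection of abrupt changes; Uncertainty principle; Cepstrum; Minimax estimation; Super-resolution; Hurst parameter; Wavelet analysis.

## 1 Introduction

Bardet and Kammoun [3] looked for the instants at which the fractality parameter of a runner's heart rate changes. In their model a power law holds only over a band of frequencies, so they analysed the data with wavelets whose Fourier transforms vanish outside that band. They bounded the error of a contrast estimator, but did not determine how small the error can be. They also met a paradox. For a piecewise fractional Brownian motion (FBM) analysed at scales of order $a_N$, their error bound is at best $a_N^{1+4|H_1-H_0|}$. It deteriorates as the change grows, and their simulations suggest that the estimator fails for large changes.

Both points lead to a basic question: how precisely can a change be dated from a given set of frequencies? Gabor's principle [8] suggests that the error cannot be less than the reciprocal of the bandwidth. The theory of independent observations suggests the reciprocal of an information rate, such as the Kullback–Leibler rate.

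We show that neither answer is correct in general. The accuracy is governed by the cepstrum $\gamma$, the inverse Fourier transform of the absolute log-ratio of the spectra, through the equation

$$\int_0^{h_*}\!\!\int_0^{h_*}\gamma(t-s)^2\,ds\,dt=1 .$$

Theorem 2.1 proves this with absolute constants, without any regularity assumption or asymptotic regime. For the onset of a signal, Theorem 2.3 shows that the log-likelihood is exactly a cumulative sum of squared coefficients of one wavelet. Theorem 2.4 gives the limit law and the exact asymptotic minimax risk for large changes.

Three particular cases illustrate the results.

1. For one band of width $\Omega$ and a power ratio $e^\Delta$, the accuracy is $\Omega^{-1}\max(\Delta^{-1},\Delta^{-2})$. Large changes can be dated beyond the Gabor limit, by exactly a logarithmic factor.
2. For large changes, $K$ distant bands improve the accuracy by a factor $\sqrt K$, and $K$ adjacent bands by a factor $K$. No formula based only on integrals $\int\Phi(f_1/f_0)\,d\xi$ can therefore be correct.
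3. The first formula also holds for a piecewise FBM seen in a band, with unknown parameters and arbitrary dependence between the pieces (Theorem 3.1). At scale $a_N$ the optimal error is $a_N/\log a_N$ whenever $H_0\ne H_1$. The paradox of [3] is thus not intrinsic to the problem.

When all frequencies are observed and the change is fixed, bounded errors were obtained by Lavielle and Ludeña [14] for parametric spectra, and by Ben Hariz, Wylie and Zhang [4] for marginal laws. Bardet and Guenaizi [2] treat changes of the memory parameter semi-parametrically, and Casini and Perron [6] treat evolutionary spectra. For a small change of size $\Delta$ in independent data, the optimal order $\Delta^{-2}$ is known [10, 20]. These works do not describe how the best accuracy depends on the frequencies observed.

The closest work on indirect observations that we know is that of Goldenshluger, Tsybakov and Zeevi [9]. It concerns a jump of a deterministic signal, observed through a convolution in white noise. A super-resolution factor that is logarithmic in the signal-to-noise ratio was proposed by Kosarev [13] for signal recovery, on the basis of Shannon's formula. To our knowledge, matching bounds of the present kind are new for changes in fluctuations.

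Several of our tools are classical. Causal factorization is a standard route to Gaussian likelihood ratios [12, 19], and the cepstrum appears in the asymptotics of Wiener–Hopf determinants [11]. We build an estimator from tests following Le Cam and Birgé [5], and pass to the limit in Bayes estimators following [10]. The wavelet used for FBM adapts the Dolph–Chebyshev window [16].

Section 2 gives the model and the general theorems. Section 3 contains the applications, and Section 4 the proofs.

## 2 Main results

### 2.1 Notations and assumptions

Write $\widehat\varphi(\xi)=\int\varphi(t)e^{-it\xi}dt$. A transfer function is a measurable $g$ with $g(-\xi)=\overline{g(\xi)}$, and $g(D)$ is the filter that multiplies Fourier transforms by $g$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

Let $n\ge0$ be even and measurable, let $g_0,g_1$ be transfer functions, and let $\dot W,\dot W_0,\dot W_1$ be independent white noises on $\mathbb R$. The model is

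$$X=\sqrt n(D)\dot W+g_0(D)\big(\mathbf 1_{t\le\tau}\dot W_0\big)+g_1(D)\big(\mathbf 1_{t>\tau}\dot W_1\big).\tag{1}$$

One source stops and another starts at the unknown instant $\tau\in\mathbb R$, over a stationary background. The spectral densities before and after the change are $f_j=n+|g_j|^2$, $j=0,1$.

Let $\mathcal B$ be a symmetric Borel set on which $f_0$ and $f_1$ are positive. Put

$$L=\mathbf 1_{\mathcal B}\log(f_1/f_0),\qquad \mathcal B_m=\{\xi\in\mathcal B:\ |\xi|\le m,\ 1/m\le f_0(\xi),f_1(\xi)\le m\},$$

and assume that $L$ is not almost everywhere zero. We observe the coefficients $X(\varphi)=\int\varphi X$ for all real $\varphi\in L^2$ such that $\widehat\varphi$ vanishes outside some $\mathcal B_m$. Precisely, they form a centred Gaussian family, linear in $\varphi$, with

$$\operatorname{Var}X(\varphi)=\frac1{2\pi}\int n|\widehat\varphi|^2+\int_{-\infty}^\tau|\bar g_0(D)\varphi|^2+\int_\tau^\infty|\bar g_1(D)\varphi|^2 .$$

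Their law is $\mathbb P_\tau$, and the minimax risk is $\mathcal R=\inf_{\widehat\tau}\sup_\tau\mathbb E_\tau(\widehat\tau-\tau)^2$.

In this section $n,g_0,g_1$ are known. Some knowledge of the phases is necessary, since a common delay of the two filters is the same as a shift of $\tau$. Unknown parameters and finite records are treated in Section 3.2.

The lower bound uses the following condition.

**Assumption D:** $g_0g_1=0$ on $\mathcal B$.

Every pair of spectra arises under Assumption D, with $n=\min(f_0,f_1)$. We call the model an *onset* if $g_0=0$, and *regular* if $\mathcal B=\mathcal B_m$ for some $m$. Here are two examples.

- A white noise whose variance rises from $s_0^2$ to $s_1^2$, seen through a filter $g$ in a noise of density $n_0$, is an onset. Take $n=n_0+s_0^2|g|^2$ and $g_1=(s_1^2-s_0^2)^{1/2}g$.
- The choice $n=0$, $g_j=\sigma_j(i\xi)^{-H_j-1/2}$ gives the moving-average multifractional Brownian motion [15] whose Hurst function has one step.

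### 2.2 Estimation of the change instant

For even $u\ge0$ and $h>0$, define

$$\mathcal E_u(h)=\frac1{4\pi^2}\iint u(\xi)u(\eta)F_h(\xi-\eta)\,d\xi\,d\eta,\qquad F_h(x)=\Big|\int_0^he^{itx}dt\Big|^2,$$

and set

$$h_*=\inf\{h>0:\ \mathcal E_{|L|}(h)\ge1\}.$$

If $L$ is integrable and $\gamma(t)=\frac1{2\pi}\int|L(\xi)|e^{it\xi}d\xi$, then $\mathcal E_{|L|}(h)=\int_0^h\int_0^h\gamma(t-s)^2ds\,dt$. In all cases, Lemma 4.1 gives

$$\mathcal E_{|L|}(h)\asymp\sum_{i\in\mathbb Z}\Big(h\int_{i/h}^{(i+1)/h}|L(\xi)|\,d\xi\Big)^2.\tag{2}$$

So the time–frequency trade-off acts on the logarithm of the spectrum. At time resolution $h$, what counts is the average of $|L|$ over frequency cells of width $1/h$.

**Theorem 2.1.** *Suppose that $h_*>0$.*

*(i) For every model (1) there is an estimator such that, for all $x>0$,*

$$\sup_\tau\mathbb P_\tau\big(|\widehat\tau-\tau|>xh_*\big)\le Ce^{-c\sqrt x}.$$

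*(ii) Under Assumption D, every estimator satisfies*

$$\sup_\tau\mathbb P_\tau\big(|\widehat\tau-\tau|\ge h_*/2\big)\ge1/5 .$$

*In particular, $h_*^2/20\le\mathcal R\le Ch_*^2$ under Assumption D.*

Thus $h_*$ is, up to absolute constants, the best accuracy that the two spectra can guarantee. We claim no lower bound for an individual model that violates Assumption D. The next statement covers the case $h_*=0$.

**Corollary 2.2.** *If $\sum_i\big(\int_i^{i+1}|L|\big)^2=\infty$, there is an estimator equal to $\tau$ almost surely, for every $\tau$. Under Assumption D this condition is also necessary.*

### 2.3 The minimax estimator of an onset

Consider a regular onset, so that $L\ge0$. Define

$$\kappa=\gamma(0)=\frac1{2\pi}\int L,\qquad \gamma_+=\gamma\mathbf 1_{(0,\infty)},\qquad A=\exp\widehat{\gamma_+}.$$

Then $|A|^2=e^L$. The optimal wavelet and its coefficients are

$$\widehat{\varphi_*}=\mathbf 1_{\mathcal B}\,\frac{g_1}{nA},\qquad Z_t=X\big(\varphi_*(\cdot-t)\big).\tag{3}$$

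**Theorem 2.3.** *For a regular onset the following hold.*

*(i) For all real $u$,*

$$\Lambda(u):=\frac{d\mathbb P_u}{d\mathbb P_0}=\exp\Big(-\frac12\int_0^u(Z_t^2-\kappa)\,dt\Big).$$

*(ii) The estimator $\widehat\tau_*=\int u\Lambda(u)\,du\big/\int\Lambda(u)\,du$ is well defined, and its quadratic risk equals $\mathcal R$ for every $\tau$.*

*(iii) $\kappa\sqrt{\mathcal R}\ge\sqrt2$.*

The number $\kappa/2$ is Shannon's information rate for the channel from the source to the observer. Part (iii) is therefore an uncertainty inequality in which this rate replaces the bandwidth.

### 2.4 A limit theorem for large changes

Let $\mathcal I(z)=\sum_{j\ge0}z^j/(j!)^2$, and let $W$ be a Brownian motion. Define

$$Z^\infty_t=\int_0^1\mathcal I(tx)\,dW_x,\qquad \Lambda_\infty(u)=\exp\Big(-\frac12\int_0^u\big((Z_t^\infty)^2-1\big)dt\Big),\qquad \zeta=\frac{\int u\Lambda_\infty(u)\,du}{\int\Lambda_\infty(u)\,du}.$$

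**Theorem 2.4.** *Consider regular onsets indexed by $N$ such that $\gamma_N(t/\kappa_N)/\kappa_N\to1$ for every $t$. Then $\zeta$ is well defined, and*

$$\kappa_N(\widehat\tau_*-\tau)\xrightarrow{\ \mathcal L\ }\zeta,\qquad \kappa_N^2\mathcal R_N\longrightarrow\mathbb E\zeta^2\in[2,\infty).$$

The hypothesis holds whenever the frequencies stay in a fixed bounded set and $\int L_N\to\infty$. The limit depends neither on that set nor on the shapes of the spectra. At negative times the covariance of $Z^\infty$ is, up to scale, the Bessel kernel of random matrix theory [18].

## 3 Applications

### 3.1 Bands, noise and blur

The following orders come from (2) and Lemma 4.1. Under Assumption D, each of them is the order of $\sqrt{\mathcal R}$.

1. *One band.* If $\mathcal B=\{\omega\le|\xi|\le\omega+\Omega\}$ and $|L|\asymp\Delta$ on $\mathcal B$, then $\mathcal E_{|L|}(h)\asymp\Delta^2\min(h^2\Omega^2,h\Omega)$. Hence $h_*\asymp\Omega^{-1}\max(\Delta^{-1},\Delta^{-2})$, whatever $\omega$.

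2. *Several bands.* Take $K$ such bands, with $L=\Delta\ge1$ on each. If they are adjacent, $h_*\asymp(K\Omega\Delta)^{-1}$. If the gaps between them exceed $\sqrt K\Omega\Delta$, then $h_*\asymp(\sqrt K\Omega\Delta)^{-1}$. The two arrangements have the same Kullback–Leibler rate.

3. *Onset of an FBM in white noise.* If $\mathcal B=\mathbb R\setminus\{0\}$, $n=\varepsilon^2$ and $|g_1|^2=|\xi|^{-2H-1}$, scaling gives $h_*=C_H\,\varepsilon^{2/(2H+1)}$.

4. *Very smooth blur.* If $\mathcal B=\mathbb R$, $n=\varepsilon^2$ and $|g_1|=e^{-|\xi|^\beta}$, then $h_*\asymp(\log\frac1\varepsilon)^{-1-1/\beta}$ as $\varepsilon\to0$, with constants depending on $\beta$. The reciprocal of the effective bandwidth is only of order $(\log\frac1\varepsilon)^{-1/\beta}$.

### 3.2 Piecewise fractional Brownian motion seen in a band

Here the paths themselves are joined at $\tau$, so this model is not a special case of (1). For $0<H<1$ put

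$$\|\varphi\|_H^2=\frac1{2\pi}\int|\widehat\varphi(\xi)|^2|\xi|^{1-2H}d\xi .$$

Let $B^{(j)}$ be an FBM normalized by $\operatorname{Var}\int\varphi\,dB^{(j)}=\|\varphi\|_{H_j}^2$. The joint law of $(B^{(0)},B^{(1)})$ is arbitrary. Let $X$ be continuous, with $X_0=0$ and

$$dX_t=\sigma_0\,dB_t^{(0)}\ \text{ for }t\le\tau,\qquad dX_t=\sigma_1\,dB_t^{(1)}\ \text{ for }t>\tau .$$

This is the piecewise FBM of [3] without the jump at $\tau$, which would reveal the change by itself (see [7]).

Let $\mathcal B=\{\omega_-\le|\xi|\le\omega_+\}$ with $0<\omega_-<\omega_+$. We observe

$$S(\varphi)=\int\varphi\,dX=-\int\varphi'X$$

for all real Schwartz functions $\varphi$ with spectrum in $\mathcal B$. These coefficients are unaffected by disturbances outside the band. Put $f_j=\sigma_j^2|\xi|^{1-2H_j}$ and

$$\Delta=\max_{\mathcal B}|\log(f_1/f_0)|,\qquad h_\Delta=\omega_+^{-1}\max(\Delta^{-1},\Delta^{-2}).$$

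We assume that $\Delta>0$ and that $H_0,H_1$ lie in a compact interval $\mathcal H\subset(0,1)$. In this subsection and in its proofs, constants may depend on $\mathcal H$ and on $\omega_+/\omega_-$. By (2), $h_\Delta\asymp h_*$.

**Theorem 3.1.** *(i) For each $\varepsilon>0$ there are a constant $C_\varepsilon$ and an estimator, which does not use the values of $\sigma_j$ or $H_j$, such that*

$$\mathbb P\big(|\widehat\tau-\tau|>C_\varepsilon h_\Delta\big)\le\varepsilon$$

*for all $\tau$, all parameters and all joint laws.*

*(ii) For all values of the parameters there is a Gaussian joint law under which every estimator satisfies*

$$\sup_\tau\mathbb P_\tau\big(|\widehat\tau-\tau|\ge ch_\Delta\big)\ge1/4 .$$

Now fix the parameters, with $H_0\ne H_1$, and use the band $\mathcal B/a_N$, where $a_N=N^\alpha$ and $0<\alpha<1$. Then $\Delta=2|H_1-H_0|\log a_N+O(1)$, so the optimal error is of order $a_N/\log a_N$. This order is attained from a finite record.

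**Corollary 3.2.** *Suppose that $\tau\in[\varepsilon N,(1-\varepsilon)N]$ and that $X+U$ is observed on $[0,N]$. Here $U$ is any function on $\mathbb R$, possibly random, which is bounded by a fixed power of $N$ and whose Fourier transform vanishes in the interior of $\mathcal B/a_N$. Then there is an estimator, built from the data, $\varepsilon$ and the band only, such that*

$$\widehat\tau-\tau=O_P\big(a_N/\log a_N\big).$$

## 4 Proofs

We use three standard facts.

- **(F1)** If two centred Gaussian elements of a Hilbert space have covariances $R\preceq R'$, the norm of the first is stochastically smaller than that of the second (Anderson [1]).
- **(F2)** A Gaussian quadratic form $Q$ satisfies $\mathbb P(|Q-\mathbb EQ|>x\sqrt{\operatorname{Var}Q})\le Ce^{-cx}$.
- **(F3)** If $d_{TV}(\mathbb P_0,\mathbb P_h)\le\theta$, then under one of the two laws any estimator errs by at least $h/2$ with probability at least $(1-\theta)/2$. Also $d_{TV}^2\le1-\rho^2$, where $\rho$ is the Hellinger affinity.

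The proof of Theorem 2.1 rests on four lemmas.

**Lemma 4.1.** *Let $u,v\ge0$ be even.*

*(a) If $k$ is real, $\widehat k\in L^1$ and $|\widehat k|\le u$, then $\int_0^h\int_0^hk(t-s)^2ds\,dt\le\mathcal E_u(h)$, with equality if $\widehat k=u$.*

*(b) $\mathcal E_u+\mathcal E_v\le\mathcal E_{u+v}\le(\sqrt{\mathcal E_u}+\sqrt{\mathcal E_v})^2$.*

*(c) $\mathcal E_u(h)/h$ is nondecreasing, and $\mathcal E_u(jh)\le j^2\mathcal E_u(h)$ for integers $j\ge1$.*

*(d) $\displaystyle\mathcal E_u(h)\asymp h^2\iint_{|\xi-\eta|\le1/h}u(\xi)u(\eta)\,d\xi\,d\eta\asymp\sum_i\Big(h\int_{i/h}^{(i+1)/h}u\Big)^2$.*

*Proof.* Part (a) follows from Fourier inversion and $F_h\ge0$. For the other parts, monotone convergence lets us assume $u$ and $v$ integrable.

Part (b) follows from $F_h\ge0$ and from the triangle inequality in $L^2([0,h]^2)$.

If $\widehat k=u$, then $\mathcal E_u(h)/h=2\int_0^\infty(1-t/h)_+k(t)^2dt$. Together with $F_{jh}\le j^2F_h$, this gives (c).

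Finally, $F_h(x)\ge ch^2$ for $|x|\le1/h$. Also $F_h(\xi-\eta)\le Ch^2/(1+|i-i'|^2)$ when $\xi$ and $\eta$ lie in the cells $i$ and $i'$. Young's convolution inequality then gives (d). $\square$

**Lemma 4.2.** *For a regular onset, Theorem 2.3(i) holds. Moreover, define*

$$k_+=\sum_{j\ge1}\frac{\gamma_+^{*j}}{j!},\qquad k_-=\sum_{j\ge1}(-1)^{j-1}\frac{\gamma_+^{*j}}{j!},$$

*and set $k(t)=k_+(t)$ for $t>0$, $k(t)=k_-(-t)$ for $t<0$, and $k(0)=\kappa$. Then, for all real $s,t$,*

$$R(s,t):=\mathbb E_0Z_sZ_t=k(s-t)+\int_0^tk(s-u)k(t-u)\,du.\tag{4}$$

*Proof.* Apply the filter $n^{-1/2}$ and add an independent white noise on the frequencies outside $\mathcal B$. This gives an equivalent experiment, with covariance operator

$$\Sigma_\tau=I+G\Pi_\tau G^*\quad\text{on }L^2(\mathbb R).$$

Here $G=g(D)$ with $g=\mathbf 1_{\mathcal B}g_1/\sqrt n$, and $\Pi_\tau$ is multiplication by $\mathbf 1_{(\tau,\infty)}$. We have $1+|g|^2=|A|^2$. The process $Z$ is obtained by applying $\Phi=(\bar g/\bar A)(D)$ to the new data.

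The function $\widehat{\gamma_+}$ belongs to the Hardy space $H^2$ of the lower half-plane. Its real part is the Poisson integral of $L/2$, which is bounded. Hence $A$ and $1/A$ are bounded, and $|A^{\pm1}-1|\le C_L|\widehat{\gamma_+}|$. Expanding the exponential in the open half-plane gives

$$A=1+\widehat{k_+},\qquad 1/A=1-\widehat{k_-},\qquad k_\pm\in L^2(0,\infty).$$

So $A(D)$ maps $L^2(\tau,\infty)$ bijectively onto itself. On that space, $I+\Pi_\tau G^*G\Pi_\tau=\Pi_\tau A(D)^*A(D)\Pi_\tau$ has inverse $A(D)^{-1}\Pi_\tau(A(D)^*)^{-1}$. The Woodbury identity yields

$$\Sigma_\tau^{-1}=I-\Phi^*\Pi_\tau\Phi.\tag{5}$$

Next, $\widehat k=A-1/\bar A=|g|^2/\bar A$, so $\Phi G$ is convolution with $k$. Therefore

$$R(s,t)=r_0(s-t)+\int_0^\infty k(s-u)k(t-u)\,du,\qquad \widehat{r_0}=1-|A|^{-2}.$$

The integral over $u>t$ equals $(k*k_-)(s-t)$. Moreover

$$\widehat{r_0}+\widehat k\,\widehat{k_-}=1-|A|^{-2}+(A-1/\bar A)(1-1/A)=\widehat k .$$

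This proves (4).

For $h>0$, (5) gives $\Sigma_h^{-1}=\Sigma_0^{-1}+\Psi^*\Psi$, where $\Psi=\mathbf 1_{[0,h]}\Phi$ is Hilbert–Schmidt. Diagonalizing $\Sigma_0^{1/2}\Psi^*\Psi\Sigma_0^{1/2}$ shows that

$$\frac{d\mathbb P_h}{d\mathbb P_0}=\frac1{z(h)}\exp\Big(-\frac12\int_0^hZ_t^2dt\Big),\qquad z(h)=\mathbb E_0\exp\Big(-\frac12\int_0^hZ_t^2dt\Big).$$

Translation invariance and the chain rule for densities give $z(h+h')=z(h)z(h')$. Also $z'(0+)=-R(0,0)/2=-\kappa/2$. Hence $z(h)=e^{-\kappa h/2}$. Negative arguments follow by translation. $\square$

For a regular onset put $Q_h=\int_0^h(Z_t^2-\kappa)\,dt$. The Hellinger affinity of $\mathbb P_0$ and $\mathbb P_h$ is

$$\rho(h)=\mathbb E_0e^{-Q_h/4}=\mathbb E_he^{Q_h/4}.$$

**Lemma 4.3.** *For a regular onset the following hold.*

*(a) $\mathbb E_\tau e^{-Q_h/4}\le\rho(h)$ for $\tau\le0$, and $\mathbb E_\tau e^{Q_h/4}\le\rho(h)$ for $\tau\ge h$.*

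*(b) If $\mathcal E_L(h)\le1$, then $\rho(h)\ge\exp(-\frac3{16}\mathcal E_L(h))$.*

*(c) $\rho(h)\le\exp(-c_0\lfloor h/h_*\rfloor)$, where $c_0=\frac14\log\frac{81}{80}$.*

*Proof.* The operator $\Sigma_\tau$ decreases with $\tau$, so (a) follows from (F1).

On $L^2(0,h)$, let $V$ be convolution with $\gamma_+$, and let $\Gamma=V+V^*$. The kernel of $\Gamma$ is $\gamma(t-s)$. Thus

$$\Gamma\succeq0,\qquad \|\Gamma\|_{HS}^2=2\|V\|_{HS}^2=\mathcal E_L(h).$$

The operator $e^V-I$ is convolution with $k_+$. By (4), the covariance operator of $Z$ on $(0,h)$ under $\mathbb P_0$ is

$$R_h=e^Ve^{V^*}-I=\int_0^1e^{sV}\,\Gamma\,e^{sV^*}ds.\tag{6}$$

Let $\lambda_i\ge0$ be its eigenvalues and $d=\|R_h\|_{HS}$. Then

$$\rho(h)=\prod_i\frac{(1+\lambda_i)^{1/4}}{(1+\lambda_i/2)^{1/2}}=\prod_i\Big(1+\frac{\lambda_i^2}{4(1+\lambda_i)}\Big)^{-1/4}.\tag{7}$$

Differentiating $\|e^{sV}x\|^2$ gives $\|e^{sV}\|^2\le e^{s\|\Gamma\|}$. If $\mathcal E_L(h)\le1$, then (6) gives $d^2\le(e-1)^2\mathcal E_L(h)\le3\mathcal E_L(h)$. By (7), $-\log\rho(h)\le d^2/16$. This proves (b).

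At $h=h_*$ we have $\|\Gamma\|_{HS}=1$ and $\|V\|\le1/\sqrt2$. Hence $\|e^{sV}\Gamma e^{sV^*}-\Gamma\|_{HS}\le e^{\sqrt2s}-1$. The integrand in (6) is a positive operator, so

$$d\ge\Big\|\int_0^{1/2}e^{sV}\Gamma e^{sV^*}ds\Big\|_{HS}\ge\int_0^{1/2}\big(2-e^{\sqrt2s}\big)ds>\frac14 .$$

Then (7) gives $\rho(h_*)^{-4}\ge1+\frac{d^2}{4(1+d)}\ge\frac{81}{80}$.

It remains to show that $\rho(h+h')\le\rho(h)\rho(h')$. The probability $\rho(h)^{-1}e^{-Q_h/4}\,d\mathbb P_0$ is Gaussian, with inverse covariance $(\Sigma_0^{-1}+\Sigma_h^{-1})/2$. Its covariance therefore dominates $\Sigma_h$. By (F1), the mean of $e^{-(Q_{h+h'}-Q_h)/4}$ under this probability is at most its mean under $\mathbb P_h$, which is $\rho(h')$. Since $\rho\le1$, (c) follows. $\square$

The next lemma allows an outgoing source of arbitrary strength and phase.

**Lemma 4.4.** *Consider a regular model with $L\ge0$. Let $h=jh_*$, where $j\ge1$ is an integer. There is a test between $\tau\in[-h,0]$ and $\tau\in[h,2h]$ whose error probabilities are at most $Ce^{-c\sqrt j}$.*

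*Proof.* Put $v=1-e^{-L}$. We construct one test that works when $\mathcal E_v(h)$ is large, and another that works when it is small.

*First test.* Let $\widehat\varphi=\sqrt{v/f_1}\;g_1/|g_1|$ where $v>0$, and $\widehat\varphi=0$ elsewhere. Put $Y_t=X(\varphi(\cdot-t))$ and $\widehat{k_i}=\overline{\widehat\varphi}\,g_i$ for $i=0,1$. Then $\widehat{k_1}\ge0$ and $\widehat{k_1}^2=v^2+|\widehat{k_0}|^2$. By the Cauchy–Schwarz inequality,

$$\widehat{k_1}(\xi)\widehat{k_1}(\eta)-|\widehat{k_0}(\xi)\widehat{k_0}(\eta)|\ge v(\xi)v(\eta).\tag{8}$$

Let $l=6h$, and let $w\ge0$ be defined by $\widehat w(x)=l(1-l|x|)_+$. Put $\mu(\tau)=\mathbb E_\tau\int w(t)Y_t^2dt$. Up to an additive constant, $\mathbb E_\tau Y_t^2=\int_{-\infty}^{t-\tau}(k_1^2-k_0^2)$. Hence

$$-\mu'(\tau)=\int w(t)\,(k_1^2-k_0^2)(t-\tau)\,dt .$$

By Fourier inversion, (8) and Lemma 4.1,

$$-\mu'(0)\ge\frac1{4\pi^2}\iint v(\xi)v(\eta)\widehat w(\xi-\eta)\,d\xi\,d\eta\ge c\,\frac{\mathcal E_v(h)}h .$$

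The function $\mu'$ vanishes at infinity and has spectrum in $[-1/l,1/l]$. Let $u_0$ maximize $|\mu'|$. Bernstein's inequality gives $\|\mu''\|_\infty\le\|\mu'\|_\infty/l$. So on $[u_0-3h,u_0+3h]$ the function $\mu'$ has constant sign and $|\mu'|\ge\|\mu'\|_\infty/2$.

The statistic $Q=\int w(t+u_0)Y_t^2dt$ has mean $\mu(\tau+u_0)$. Its means under the two hypotheses are therefore separated by a gap of at least $c\,\mathcal E_v(h)$.

For every $\tau$, the covariance of $Y$ is dominated by the stationary covariance with spectral density $|\widehat\varphi|^2(f_0+f_1)\le2v$. Thus

$$\operatorname{Var}Q\le C\iint v(\xi)v(\eta)\,\widehat w(\xi-\eta)^2d\xi\,d\eta\le C\,\mathcal E_v(h).$$

By (F2), a threshold in the middle of the gap gives error probabilities at most

$$C\exp\big(-c\sqrt{\mathcal E_v(h)}\big).\tag{9}$$

*Second test.* Keep only the frequencies in $\mathcal B'=\{L\ge1\}$. For the analysis, introduce

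$$X'=X+g_0(D)\big(\mathbf 1_{t>\tau}\dot W_0\big).$$

The added term is independent of $X$. The process $X'$ is a regular onset with background $f_0$ and source $g_1$, and we mark its quantities with a prime. Its log-ratio is

$$L'=\mathbf 1_{\mathcal B'}\log(1+|g_1|^2/f_0)\ge L\mathbf 1_{\mathcal B'}.$$

Now let $\varphi$ be the wavelet (3) of this onset. Put $Y_t=X(\varphi(\cdot-t))$ and $\widehat{k_0}=\overline{\widehat\varphi}\,g_0$. Since $|\widehat\varphi|^2\le1/f_0$, we have $|\widehat{k_0}|\le\mathbf 1_{\mathcal B'}\le2v$. The observable statistic $Q=\int_0^h(Y_t^2-\kappa')\,dt$ satisfies

$$\mathbb E_\tau[Q_h'\mid X]=Q+y(\tau),\qquad y(\tau)=\int_0^h\int_\tau^\infty k_0(t-u)^2du\,dt .$$

For $\tau\in[-h,2h]$, Lemma 4.1 gives $|y(\tau)-y(0)|\le\mathcal E_{2v}(3h)\le36\,\mathcal E_v(h)$.

Decide that $\tau\le0$ when $Q+y(0)>0$. By the conditional Jensen inequality,

$$\mathbb E_\tau e^{\pm(Q+y(0))/4}\le e^{9\mathcal E_v(h)}\,\mathbb E_\tau e^{\pm Q_h'/4}.$$

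By Markov's inequality and Lemma 4.3(a), both error probabilities are at most

$$e^{9\mathcal E_v(h)}\rho'(h).\tag{10}$$

*Conclusion.* Let $c_1=c_0/72$. If $\mathcal E_v(h)\ge c_1j$, use (9).

Otherwise $\mathcal E_v(h_*)\le c_1$, by Lemma 4.1(c). Since $L\le L'+2v$, we get $\sqrt{\mathcal E_{L'}(h_*)}\ge1-2\sqrt{c_1}\ge1/2$. Hence $h_*'\le4h_*$. By Lemma 4.3(c), the bound (10) is at most $\exp(c_0j/8-c_0\lfloor j/4\rfloor)\le Ce^{-cj}$. $\square$

***Proof of Theorem 2.1 and Corollary 2.2.*** *Upper bound.* First consider a regular model with $L\ge0$, and let $I_i=[ih_*,(i+1)h_*)$. For each pair with $|i-i'|\ge2$, test $I_i$ against $I_{i'}$ by a translate of the test of Lemma 4.4, with $j=|i-i'|-1$.

Let $D_i$ be the supremum of $1$ and of the distances $|i-i'|$ over all $i'$ that defeat $i$. For any two indices, $|i-i'|\le\max(D_i,D_{i'})$. Choose $\widehat\imath$ minimizing $D_i$, with ties broken in a fixed order, and put $\widehat\tau=\widehat\imath\,h_*$. If $\tau\in I_i$, then $|\widehat\tau-\tau|\le(D_i+1)h_*$. A union bound gives $\mathbb P_\tau(D_i\ge x)\le Ce^{-c\sqrt x}$.

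Now take a general model and any $h>h_*$. Then $\mathcal E_{|L|}(h)>1$, and the same holds for $|L|\mathbf 1_{\mathcal B_m}$ when $m$ is large. By Lemma 4.1(b) and (c), either $u=L_+\mathbf 1_{\mathcal B_m}$ or $u=L_-\mathbf 1_{\mathcal B_m}$ satisfies $\mathcal E_u(4h)\ge1$. Keep only the frequencies where $u>0$. In the second case also reverse time, which exchanges $f_0$ and $f_1$. The regular case then provides an estimator with

$$\sup_\tau\mathbb P_\tau(|\widehat\tau-\tau|>xh)\le Ce^{-c\sqrt x}.\tag{11}$$

Taking $h=2h_*$ proves (i).

*Lower bound.* Under Assumption D, the observations on $\{g_1\ne0\}$, on $\{g_0\ne0\}$ and on the remaining frequencies are independent. The first part is an onset and the second is a time-reversed onset. The law of the third does not depend on $\tau$.

Fatou's lemma gives $\mathcal E_{|L|}(h_*)\le1$. By Lemmas 4.3(b) and 4.1(b), the affinity of $\mathbb P_0$ and $\mathbb P_{h_*}$ restricted to $\mathcal B_m$ is at least $e^{-3/16}$. Their total variation distance is thus at most $(1-e^{-3/8})^{1/2}<3/5$. The bound persists as the $\sigma$-fields increase with $m$, and (F3) proves (ii).

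*Exact recovery.* By Lemma 4.1(c) and (d), the series in Corollary 2.2 diverges if and only if $h_*=0$. In that case apply (11) with $h=2^{-i}$. By the Borel–Cantelli lemma, these estimators converge almost surely to $\tau$. Necessity under Assumption D follows from (ii). $\square$

***Proof of Theorem 2.3.*** Part (i) is in Lemma 4.2.

With $I_j$ as above, let $p_j=h_*^{-1}\int_{I_j}\Lambda$. This is the density, with respect to $\mathbb P_0$, of the uniform mixture $\mathbb M_j$ of the laws $\mathbb P_u$, $u\in I_j$. By Lemma 4.3(a) and (c), a test separates $I_0$ from $I_j$ with errors at most $Ce^{-c_0|j|}$. Hence

$$\mathbb E_{\mathbb M_0}\min(1,p_j/p_0)=\mathbb E_0\min(p_0,p_j)\le Ce^{-c_0|j|}.$$

It follows that $\int\Lambda<\infty$ almost surely. The probability $\pi(du)=\Lambda(u)\,du/\int\Lambda$ then satisfies $\mathbb E_{\mathbb M_0}\pi(I_j)\le Ce^{-c_0|j|}$.

The law of $\pi(\tau+\cdot)$ under $\mathbb P_\tau$ does not depend on $\tau$. Averaging over $\tau\in I_0$ therefore gives

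$$\mathbb E_0\int e^{c|u|/h_*}\,\pi(du)\le C.\tag{12}$$

So $\widehat\tau_*$ is well defined and has constant finite risk.

Consider the Bayes estimator for the uniform prior on $[-T,T]$. At $\tau=sT$ with $|s|<1$, its error has the law, under $\mathbb P_0$, of the mean of $\pi$ conditioned on $[-(1+s)T,(1-s)T]$. This mean tends to $\widehat\tau_*$ as $T\to\infty$. By Fatou's lemma, the lower limit of the Bayes risks is at least $\mathbb E_0\widehat\tau_*^2$. This proves (ii).

For (iii), equivariance gives $h=\mathbb E_0[(\Lambda(h)-1)\widehat\tau_*]$, so that $h^2\le\mathcal R\operatorname{Var}_0\Lambda(h)$. With the notation of (7),

$$\mathbb E_0\Lambda(h)^2=\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\le e^{d^2/2}.$$

By (4), $d^2\sim\kappa^2h^2$ as $h\to0$. Hence $\mathcal R\ge2/\kappa^2$. $\square$

***Proof of Theorem 2.4.*** Take $\tau=0$ and rescale time so that $\kappa_N=1$. The $\gamma_N$ are then characteristic functions tending to $1$, so they converge locally uniformly. Therefore $h_*\to1$, and the kernels $k$ of Lemma 4.2 converge locally uniformly on $\mathbb R$ to

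$$k_\infty(t)=\sum_{j\ge0}\frac{t^j}{j!\,(j+1)!}.$$

The covariance of $Z^\infty$ is

$$R_\infty(s,t)=\sum_{i,j\ge0}\frac{s^it^j}{(i!)^2(j!)^2(i+j+1)}.$$

Comparing coefficients gives $R_\infty(s,0)=k_\infty(s)$ and $(\partial_s+\partial_t)R_\infty=k_\infty(s)k_\infty(t)$. So $R_\infty$ is given by (4) with $k=k_\infty$, and $R\to R_\infty$ locally uniformly.

On $L^2(-T,T)$ these positive operators converge in Hilbert–Schmidt norm and their traces converge. They therefore converge in trace norm. Hence $Z\to Z^\infty$ in law in $L^2(-T,T)$, and $\Lambda\to\Lambda_\infty$ in law in $C[-T,T]$.

Conditioning $\pi$ on $[-T,T]$ can only decrease the integral in (12). Letting first $N$ and then $T$ tend to infinity gives

$$\mathbb E\,\sup_T\frac{\int_{-T}^Te^{c|u|}\Lambda_\infty(u)\,du}{\int_{-T}^T\Lambda_\infty(u)\,du}\le C,$$

where we used that the ratio increases with $T$. This forces $\int\Lambda_\infty<\infty$ almost surely, and (12) holds for the limit as well.

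The means of $\pi$ and of $\pi$ conditioned on $[-T,T]$ differ by at most $2\int_{|u|>T}|u|\,\pi(du)$. By (12), this tends to $0$ in $L^2$ as $T\to\infty$, uniformly in $N$ and for the limit. The conditioned means are bounded and converge in law. So $\widehat\tau_*\to\zeta$ in law, and the second moments converge. Theorem 2.3(ii) and (iii) complete the proof. $\square$

***Proof of Theorem 3.1.*** Rescale time so that $\omega_+=1$. Then $\Delta=2|\log(\sigma_1/\sigma_0)|+O(1)$. Fix a smooth probability density $\chi$ supported in $(0,1)$. For $H\in\mathcal H$, $b>0$ and an integrable $\varphi$ with total variation $\operatorname{var}(\varphi)$,

$$\|\varphi\|_H\le C\|\varphi\|_1^H\operatorname{var}(\varphi)^{1-H},\qquad \Big|\int\varphi(t+bu)\chi(u)\,du\Big|\le Cb^{-H}\|\varphi\|_H.\tag{13}$$

The first inequality follows from $|\widehat\varphi(\xi)|\le\min(\|\varphi\|_1,\operatorname{var}(\varphi)/|\xi|)$. The second is the Cauchy–Schwarz inequality in the frequency domain.

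*Step 1: a first estimator.* Divide the band into four parts of equal logarithmic length. Fix a real Schwartz function $\psi_1$ with $\psi_1(0)=1$ and spectrum in the interior of the first part. Let $\psi_2$ be its dilation with spectrum in the last part.

For $\psi\in\{\psi_1,\psi_2\}$ and $t\in\mathbb Z$, put

$$e_t=S(\psi(\cdot-t)),\qquad e_t^{(j)}=\sigma_j\int\psi(\cdot-t)\,dB^{(j)}.$$

The sequence $e^{(j)}$ is stationary Gaussian, with variance $v_j\asymp\sigma_j^2$ and spectral density at most $C\sigma_j^2$. Let $\bar\sigma=\max(\sigma_0,\sigma_1)$ and $j(t)=\mathbf 1_{t>\tau}$. By (13), for every $p$ and every joint law,

$$\big(\mathbb E|e_t-e_t^{(j(t))}|^2\big)^{1/2}\le C_p\,\bar\sigma\,(1+|t-\tau|)^{-p}.\tag{14}$$

Thus $\Xi=\sum_t|e_t^2-(e_t^{(j(t))})^2|$ has mean at most $C\bar\sigma^2$.

By the ergodic theorem, the averages of $e_t^2$ towards $-\infty$ and $+\infty$ give $v_0$ and $v_1$ almost surely. The two wavelets together then determine $\sigma_0,\sigma_1,H_0,H_1$. We may therefore treat these parameters as known.

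The function $\log(f_1/f_0)$ is affine in $\log|\xi|$. On one of the two extreme parts of the band, it has constant sign and modulus at least $\Delta/2$. For the corresponding wavelet,

$$|v_1-v_0|\ge c\bar\sigma^2\delta,\qquad\text{where }\delta=\min(1,\Delta).$$

Let $\widetilde\tau$ minimize the two-sided cumulative sum with increments $\operatorname{sign}(v_1-v_0)\big(e_t^2-\frac{v_0+v_1}2\big)$. If $|\widetilde\tau-\lfloor\tau\rfloor|\ge y\ge1$, then one of two events occurs:

- $\Xi\ge y|v_1-v_0|/4$;
- for some $p\ge y$, the sum of $(e_t^{(j)})^2-v_j$ over the first $p$ indices on side $j$ of $\tau$ has modulus at least $p|v_1-v_0|/4$.

Any such sum of $p$ consecutive terms has fourth moment at most $C\bar\sigma^8p^2$. By the maximal inequality of Móricz [17], a bound of this form passes to the maximum of the first $p$ partial sums. Markov's inequality, summed over dyadic ranges of $p$, gives

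$$\mathbb P(|\widetilde\tau-\tau|>y+1)\le\frac C{y\delta^2}.\tag{15}$$

This proves (i) for $\Delta\le\Delta_0$, for any fixed $\Delta_0$.

*Step 2: refinement for large $\Delta$.* Reversing time if necessary, assume $\sigma_1>\sigma_0$. Fix $0<w\le1/32$ so small that the spectrum of $\psi_1$, enlarged by $4w$, stays in the interior of $\mathcal B$. For $T\in[\Delta/4,2\Delta]$ define

$$\varphi(t)=\psi_1(t)\,q\big(w^2t(t+2T)\big),\qquad q(z)=\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^4 .$$

The second factor is an entire function of $t$ of exponential type $4w$. It is bounded on $\mathbb R$ by $e^{4wT}\le e^{\Delta/4}$. By the theorems of Bernstein and Paley–Wiener, $\varphi$ is a Schwartz function with spectrum in the interior of $\mathcal B$. We need three estimates.

(a) For all $s$, $\|\varphi\mathbf 1_{(-\infty,s]}\|_{H_0}\le Ce^{\Delta/4}$. This follows from the first inequality in (13).

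(b) For $s\ge0$, $\|\varphi\mathbf 1_{(s,\infty)}\|_{H_1}\le CT^{-H_1}(1+Ts)^{-1}$. Indeed, for $z\ge0$ we have $|q(z)|\le C(1+z)^{-2}$ and $|q'(z)|\le C(1+z)^{-5/2}$. So the truncated function has $L^1$ norm at most $CT^{-1}(1+Ts)^{-1}$ and variation at most $C(1+Ts)^{-1}$.

(c) For $1\le x\le cT$ and $s\le-x/T$, $\|\varphi\mathbf 1_{(s,\infty)}\|_{H_1}\ge c(x/T)^{H_1}$. Indeed $\varphi\ge1/2$ on $[-x/T,0]$, and the second inequality in (13) applies with $b=x/T$.

Put $Y_t=T^{H_1}S(\varphi(\cdot-t))/\sigma_1$, and split it into the contributions $Y_t^{(0)}$ and $Y_t^{(1)}$ of the two pieces. Each contribution is centred Gaussian. By (a), the standard deviation of $Y_t^{(0)}$ is at most $C\Delta e^{-\Delta/4}$. By (b) and (c), that of $Y_t^{(1)}$ is at most $C/(1+T(\tau-t))$ for $t\le\tau$, and at least $cx^{H_1}$ for $t\ge\tau+x/T$.

Scan the grid $T^{-1}\mathbb Z$ forwards from a possibly random point of $[\tau-M,\tau]$. Use any rule that continues when $|Y_t|\le1/2$ and stops when $|Y_t|>2$. Let $\widehat\tau$ be the stopping point.

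A stop before $\tau-x/T$ requires $|Y_t^{(0)}|>1/4$ or $|Y_t^{(1)}|>1/4$ at some grid point of $[\tau-M,\tau-x/T]$. A stop after $\tau+(x+1)/T$ requires $|Y_t^{(0)}|>1/4$ or $|Y_t^{(1)}|\le9/4$ at the first grid point $t\ge\tau+x/T$. Gaussian tail and density bounds give, for $1\le x\le cT$,

$$\mathbb P\Big(|\widehat\tau-\tau|>\frac{x+1}T\Big)\le Cx^{-H_1}+C(1+M\Delta)\exp\big(-ce^{\Delta/4}\big).\tag{16}$$

Take $T=\Delta$ and $M=2\Delta$, and start at $\widetilde\tau-\Delta$. By (15), this starting point is admissible except with probability $C/\Delta$. Choosing first $x$ and then $\Delta_0$ large proves (i).

*Step 3: a criterion for (ii).* Suppose that the observations are jointly Gaussian with $\operatorname{Var}_\tau S(\varphi)=\|M_\tau\varphi\|^2$, where the $M_\tau$ are linear maps into a Hilbert space and $M_0$ is injective. Suppose also that $M_h-M_0$ has Hilbert–Schmidt norm at most $\theta$ when the test functions carry the norm $\|M_0\varphi\|$.

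For any finite family that is orthonormal in this norm, the two covariance matrices are $I$ and $\Sigma$, with $\|\Sigma-I\|_{HS}\le2\theta+\theta^2$. If $\theta$ is a small absolute constant, Pinsker's inequality bounds the total variation distance of all finite-dimensional marginals by $1/2$. Then $d_{TV}(\mathbb P_0,\mathbb P_h)\le1/2$, and (F3) applies. It remains to verify this criterion for some $h\ge ch_\Delta$.

*Step 4: small changes.* Let $\Delta\le\Delta_1$, where $\Delta_1\le1$ is a small constant, and normalize $\sigma_0=1$. Build both FBMs from the same white noise. With $J_j=\sqrt{f_j}$,

$$M_\tau\varphi=J_0(D)\varphi+(J_1-J_0)(D)\big(\varphi\mathbf 1_{(\tau,\infty)}\big).$$

We have $|\log\sigma_1|+|H_1-H_0|\le C\Delta$. Hence $|J_1-J_0|^2\le C\Delta^2\nu$, where $\nu(\xi)=|\xi|^\beta+|\xi|^{-\beta}$ and $\beta\in(0,1)$ depends only on $\mathcal H$.

The Fourier transform of $\varphi\mathbf 1_{(0,\infty)}$ has $L^2$ norm at most $C\|\varphi\|_2$. Outside $\mathcal B$ it is a Cauchy integral of $\widehat\varphi$, so it is bounded there by $C\|\varphi\|_2/\operatorname{dist}(\xi,\mathcal B)$. Use the first bound on $\omega_-/2\le|\xi|\le2$ and the second elsewhere. The second term of $M_0\varphi$ then has norm at most $C\Delta\|\varphi\|_2$. So $\|M_0\varphi\|\ge c\|\varphi\|_2$ if $\Delta_1$ is small.

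Since $\int F_h=2\pi h$ and $F_h(x)\le4/x^2$, the squared Hilbert–Schmidt norm of $M_h-M_0$ is at most

$$C\Delta^2\int_{\mathcal B}\int_{\mathbb R}\nu(\xi)F_h(\xi-\eta)\,d\xi\,d\eta\le C\Delta^2(1+h).$$

The criterion holds with $h=c\Delta^{-2}$, provided that $c$ and $\Delta_1$ are small.

*Step 5: the other changes.* Let $\Delta>\Delta_1$, and take the two FBMs independent. By time reversal and scaling, assume $\sigma_0\le\sigma_1=1$. Then

$$M_\tau\varphi=\big(\sigma_0\varphi\mathbf 1_{(-\infty,\tau]},\ \varphi\mathbf 1_{(\tau,\infty)}\big),$$

with the norms $\|\cdot\|_{H_0}$ and $\|\cdot\|_{H_1}$ on the two components.

Suppose that $\|M_0\varphi\|\le1$. The spectral weights are comparable to $1$ on $\mathcal B$, so

$$\|\varphi\|_\infty\le C\|\widehat\varphi\|_{L^2(\mathcal B)}\le C/\sigma_0\le e^r,$$

where $r\ge2$ can be chosen with $r\asymp1+\Delta$. Since $\varphi$ has exponential type at most $1$, $|\varphi(z)|\le e^{r+|\operatorname{Im}z|}$.

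Let $K=\max(1,\sup_{t\ge0}|\varphi(t)|)$ and fix $t\ge0$. Consider the disc $|z-t|<r$ slit along $[t,t+r)$. We have $|\varphi|\le K$ on the slit and $|\varphi|\le Ke^{2r}$ on the circle. The square-root map shows that the harmonic measure of the circle, seen from $z$, is at most $C\sqrt{|z-t|/r}$. The maximum principle for $\log|\varphi|$ gives

$$|\varphi(z)|\le K\exp\big(C\sqrt{r|z-t|}\big).$$

By Cauchy's formula on $|z-t|=1/r$,

$$|\varphi^{(i)}(t)|\le CK\,i!\,r^i\qquad(t\ge0,\ i\ge0).\tag{17}$$

Apply the second inequality in (13) to $\varphi\mathbf 1_{(0,\infty)}$, and use (17) with $i=1$. This gives $|\varphi(t)|\le Cb^{-H_1}+CbrK$ for $t\ge0$. Choosing $b=c/r$ with $c$ small yields $K\le Cr^{H_1}$.

So the linear form $\varphi\mapsto\varphi^{(i)}(0)/i!$ has norm at most $Cr^{i+H_1}$. By Bernstein's inequality, its norm is also at most $C/\sigma_0$. Moreover, (13) gives $\|t^i\mathbf 1_{(0,h]}\|_H\le Ch^{i+H}$.

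Taylor's formula expresses each component of $M_h-M_0$ as a series of maps of rank one. Therefore

$$\|M_h-M_0\|_{HS}\le C\sum_{i\ge0}\big(h^{i+H_0}+(rh)^{i+H_1}\big).$$

The criterion holds with $h=c/r$, which is of order $h_\Delta$. This proves (ii). $\square$

***Proof of Corollary 3.2.*** Rescale time by $a_N$. The band becomes $\mathcal B$, the record has length $N'=N^{1-\alpha}$, and $\sigma_j$ becomes $\sigma_ja_N^{H_j}$. We may again assume $\omega_+=1$.

We use only coefficients at positions $t$ whose distance from both ends of the record is at least $\varepsilon N'/3$. For each wavelet $\varphi$ of Steps 1 and 2, replace $S(\varphi(\cdot-t))$ by

$$-\int_0^{N'}\varphi'(u-t)\,(X_u+U_u)\,du .$$

Over the whole line, the contribution of $U$ vanishes. The error is thus an integral outside the record. For every $p$, it is bounded uniformly in $t$ by

$$C_p\,e^{\Delta/4}N'^{-p}\int(1+|u|)^{-3}|X_u+U_u|\,du .$$

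This is $O_P(N^{-p'})$ for every $p'$, so it is negligible.

Average the squared coefficients of $\psi_1$ and $\psi_2$ over the integers of $[\varepsilon N'/3,2\varepsilon N'/3]$, and over the mirror interval at the end of the record. By (14), these averages estimate $v_0$ and $v_1$ with relative error $O_P(N'^{-1/2})$. They give $H_j$, $\log\sigma_j$ and $\Delta$ with errors of the same order.

Let $T$ be the largest power of $2$ not exceeding the estimate of $\Delta$. With probability tending to one:

- the direction of the change is correctly identified;
- $T$ is one of the at most four powers of $2$ in $[\Delta/4,2\Delta]$;
- $\sigma_1T^{-H_1}$ is estimated within ten percent, with time oriented as in Step 2.

Scan from $\varepsilon N'/3$ and stop when the estimate of $|Y_t|$ exceeds $1$, or at the last admissible position. Apply (16) with $M=N'$ to each possible value of $T$. Since $e^{\Delta/4}$ grows like a positive power of $N$, the last term of (16) tends to zero. The error is therefore $O_P(1/\Delta)$, which is $O_P(a_N/\log a_N)$ in the original units. $\square$
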